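# Sharp Collision Thresholds for a Forced Simplified Fluid-Particle Interaction System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a point mass in a one-dimensional viscous Burgers fluid between two walls, driven by a spring feedback and an open-loop force $u$. It is known that a square integrable force never brings the particle to a wall. We determine how far this result extends. Among forces that are locally square integrable on $[0,T)$ and whose impulse $U=\int_0^t u$ lies in $L^p(0,T)$ for some $p>2$, we characterize those that cause a collision at time $T$ from some initial state. The criterion is explicit when $u\geq0$ or $U\in BMO$. In particular, the force $c/(T-t)$, $c\geq 0$, can cause a collision exactly when $c\geq1$. On bounded time intervals, the distance to the walls is at least $\exp(-C(1+\|u\|_{H^{-1/2}}^2))$, and examples starting near a wall show that both the Sobolev index and the square are optimal. Finally, if $U\in L^2$, a collision with the right wall requires $U$ to be unbounded above. This fails in weak $L^2$: we construct a force whose impulse tends to $-\infty$ and which drives the particle from rest into the right wall. The proofs rest on an entropy for the Cole–Hopf potentials of the fluid.

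## 1 Introduction

An input-to-state stability (ISS) estimate presupposes forward completeness: every input of the class considered must generate a solution for all time, see Mironchenko and Prieur [7]. For a body immersed in a fluid, this amounts to asking which forces can push the body into the boundary.

We study this question for the model of Vázquez and Zuazua [13, 14], who showed that unforced particles do not collide. Cîndea, Micu, Rovenţa and Tucsnak [1] and Ramaswamy, Roy and Takahashi [9] studied its control by a force on the particle. Tucsnak and Xu [12] used a test function due to Hesla [3] to prove that a spring feedback keeps the particle away from the walls and stabilizes it. Xu [15] added an open-loop input, and proved global well-posedness for inputs in $L^2$ and an ISS type estimate for inputs in $L^1\cap L^2$. His lower bound for the distance to the walls on a bounded time interval has the form $\exp(-C(1+\|u\|_{L^2}^2))$.

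For the Navier–Stokes equations, Starovoitov [10] produced a collision by prescribing the motion and computing the singular force that sustains it; see also the survey of Oschmann [8]. We know of no earlier result that locates the boundary between colliding and non-colliding forces in the present model.

The system is

$$
\begin{cases}
\dot v+vv_y-v_{yy}=0, & y\in(-1,1),\ y\neq h(t),\\
v(t,\pm1)=0,\qquad \dot h(t)=v(t,h(t)),\\
\ddot h(t)=[v_y](t,h(t))+\mathcal K(h_1-h(t))+u(t),\\
v(0,\cdot)=v_0,\qquad h(0)=h_0,\qquad \dot h(0)=g_0 .
\end{cases}\tag{1.1}
$$

Here $[v_y]$ is the right limit of $v_y$ at the particle minus the left limit. The parameters $\mathcal K\geq0$ and $h_1\in(-1,1)$ are fixed, and $v_0\in L^2(-1,1)$, $g_0\in\mathbb R$, $h_0\in(-1,1)$. We use the notion of solution of [1, 15].

**Definition 1.1.** A *finite energy solution* on $[0,T']$ consists of $v\in C([0,T'];L^2)\cap L^2(0,T';H^1_0)$ and $h\in H^1(0,T')$, with values in $(-1,1)$, such that $h(0)=h_0$, $g:=\dot h=v(t,h(t))$, and

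$$
\begin{aligned}
&\int_{-1}^1 (v\psi)(t)\,dy+(gl)(t)-\int_{-1}^1v_0\psi(0)\,dy-g_0l(0)\\
&\quad=\int_0^t\!\!\int_{-1}^1\Big(v\dot\psi-v_y\psi_y+\tfrac12v^2\psi_y\Big)+\int_0^t\Big(g\dot l+\big(u+\mathcal K(h_1-h)\big)l\Big)
\end{aligned}
$$

for all $t\in[0,T']$ and all $\psi\in H^1(0,T';L^2)\cap L^2(0,T';H_0^1)$ with $l:=\psi(\cdot,h(\cdot))\in H^1(0,T')$.

By [15, Theorems 1.2 and 3.1], each $u\in L^2(0,\infty)$ gives a unique finite energy solution on every $[0,T']$. Fix $T>0$, and call $u$ *admissible* if $u\in L^2(0,T')$ for all $T'<T$. By truncation, an admissible input gives a unique solution on $[0,T)$. For such an input we set

$$
U(t)=\int_0^tu,\qquad \Lambda(s)=\frac1s\int_{T-s}^TU(t)\,dt+\ln s\quad(0<s\leq T),
$$

the second quantity being defined when $U$ is integrable.

Our first result is a collision criterion. It is stated for the right wall; for the left wall, replace $U$ by $-U$.

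**Theorem 1.2.** *Let $u$ be admissible.*

*(i) If $U\in L^2(0,T)$, then $h(T^-)$ exists, and $h(T^-)=1$ implies $\limsup_{s\to0}\Lambda(s)>-\infty$.*

*(ii) If $U\in L^p(0,T)$ for some $p>2$, the following are equivalent:*

- *(a) $h(T^-)=1$ for some initial data;*
- *(b) for all $v_0$ and $g_0$, we have $h(T^-)=1$ whenever $h_0$ is close enough to $1$;*
- *(c) for some $L\in\mathbb R$, the equation $\dot X=-\ln X-U-L$ has a positive solution on $[0,T)$ with $X(T^-)=0$.*

*(iii) Under the assumption of (ii), these properties hold if*

$$\liminf_{s\to0}\Lambda(s)>-\infty.\tag{1.2}$$

*If in addition $u\geq0$ or $U\in BMO(0,T)$, they are equivalent to (1.2).*

In the setting of (ii), the possibility of a collision therefore does not depend on the feedback. The model singularity has the following threshold.

**Corollary 1.3.** *Let $u(t)=c/(T-t)$. If $0\leq c<1$, every solution satisfies $\sup_{[0,T)}|h|<1$. If $c\geq1$ and $h_0$ is close enough to $1$ (depending on the other data), then $\dot h$ is bounded and, for some $A>0$,*

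$$A(1-t/T)^c\leq1-h(t)\leq(1-t/T)^c\qquad(0\leq t<T).$$

The second theorem gives the limit of the no-contact estimate of [15] in the Sobolev scale. Inputs are extended by zero to $t<0$, and $H^{-1/2}_+$ denotes the closure of $L^2(0,\infty)$ in $H^{-1/2}(\mathbb R)$.

**Theorem 1.4.** *Fix $T$ and the initial data.*

*(i) There is $C>0$ such that, for all $u\in L^2(0,\infty)$,*

$$\min_{[0,T]}(1-|h|)\geq\exp\Big(-C\big(1+\|u\|^2_{H^{-1/2}(\mathbb R)}\big)\Big).\tag{1.3}$$

*The map $u\mapsto(v,h)$ extends uniquely to a continuous map from $H_+^{-1/2}$ into $L^2((0,T)\times(-1,1))\times H^1(0,T)$, and (1.3) holds for the extension.*

*(ii) If $h_0$ is close enough to $1$ (depending on the other data), there are $c>0$ and inputs $u_n\in L^1\cap L^2(0,\infty)$ that converge in $H^\nu(\mathbb R)$ for every $\nu<-1/2$ and satisfy*

$$\|u_n\|_{H^{-1/2}(\mathbb R)}\to\infty,\qquad \min_{[0,T]}(1-h_n)\leq\exp\Big(-c\|u_n\|^2_{H^{-1/2}(\mathbb R)}\Big).$$

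The last theorem shows that the assumption $U\in L^2$ in Theorem 1.2(i) cannot be relaxed to weak $L^2$. At that level a second mechanism appears, and the particle can hit the wall opposite to the impulse it has received.

**Theorem 1.5.** *Let $T,\kappa>0$, $h_0\in(-1,1)$, $v_0=0$ and $g_0=0$. There are $u\in C^\infty([0,T))$ and $C>0$ such that $U\in L^{2,\infty}(0,T)$, so that $U\in L^p(0,T)$ for all $p<2$, and*

$$U(t)\leq C+\kappa\ln(T-t)\quad(0\leq t<T),\qquad h(T^-)=1 .$$

These results concern bounded time intervals; we do not claim an ISS estimate in $H^{-1/2}$. They do show that forward completeness fails for every input class containing an input equal to $1/(T-t)$ on $(0,T)$.

The proofs in [12, 15] control the nonlinear terms by the kinetic energy, which a bound on $U$ in $L^p$ does not control. We use instead an entropy for the potentials of Hopf [5] and Cole [2]. It shows that the particle obeys a scalar equation up to a bounded error (Proposition 2.3). Relations between the logarithm of a gap and an impulse are classical in lubrication theory, and underlie the work of Hesla [3], Hillairet [4] and Maury [6]. What is new here is that the error depends on the input only through $\|U\|_{L^p}$. Section 2 contains these estimates, and Sections 3–5 prove the three theorems.

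## 2 Background on the Cole–Hopf Potentials

Let $u$ be admissible, and put

$$a=|g_0|+\|v_0\|_{L^1},\qquad \mathcal U(t)=U(t)+\mathcal K\int_0^t(h_1-h),\qquad \xi(y)=\ln\frac{1+y}{1-y}.$$

Note that $|\mathcal U-U|\leq2\mathcal KT$. In this section, constants depend only on $T$, $\mathcal K$, $a$ and $p$. In particular, they do not depend on $h_0$.

We describe the two fluid intervals by

$$\ell^\pm=1\mp h,\qquad w^\pm(t,x)=\mp v\big(t,\pm(1-\ell^\pm(t)x)\big)\quad(0<x<1).$$

The sign is omitted in statements valid on both sides, and $\ell_0=\ell(0)$. Thus $\ell\leq2$, $|\dot\ell|=|g|$, $w(t,0)=0$ and $w(t,1)=\dot\ell$.

**Lemma 2.1.** *On each side there is a function $\Phi(t,r)$, $0\leq r\leq\ell(t)$, with $|\Phi(0,\cdot)|\leq a$ and the following properties. The function $\Psi(t,x)=\Phi(t,\ell x)$ belongs to $H^1(0,T';L^2)\cap L^2(0,T';H^2)$ for all $T'<T$, and $\Psi_x=\ell w$. Moreover,*

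$$\Phi_t+\tfrac12\Phi_r^2=\Phi_{rr},\qquad\Phi_r(t,0)=0,\qquad\Phi_r(t,\ell)=\dot\ell,\tag{2.1}$$

$$g=\mathcal U+\Phi^+(t,\ell^+)-\Phi^-(t,\ell^-).\tag{2.2}$$

*Proof.* Let $R=\int_0^1(\dot\ell xw-\frac12w^2)\,dx$. Define $\Psi$ by

$$\Psi_x=\ell w,\qquad\int_0^1\Psi\,dx=m,\qquad\dot m=\dot\ell/\ell+R,$$

with $m(0)$ chosen so that $\Psi^-(0,1)=0$ and $\Psi^+(0,1)=g_0$. Then $|\Psi(0,\cdot)|\leq a$.

In the sense of distributions, the Burgers equation reads $(\ell w)_t=\partial_x(\ell^{-1}w_x-\frac12w^2+\dot\ell xw)$. Hence the two sides of

$$\Psi_t=\ell^{-2}\Psi_{xx}-\tfrac12w^2+\dot\ell xw\tag{2.3}$$

differ by a distribution in $t$ alone, which vanishes by the choice of $m$. The right side is square integrable for $t\leq T'$. This gives the stated regularity and (2.1).

Next, take in Definition 1.1 the test function $\varphi$ of [3, 12] that is affine on each side, equals $1$ at $h(t)$ and vanishes at $\pm1$. We have

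$$\int v_y\varphi_y\,dy=\frac{d}{dt}\xi(h),\qquad\int\big(v\dot\varphi+\tfrac12v^2\varphi_y\big)dy=R^+-R^-.$$

Since $\xi(h)=\ln\ell^--\ln\ell^+$, the quantity $g+\int v\varphi\,dy-\mathcal U-m^++m^-$ is constant. An integration by parts gives

$$\int v\varphi\,dy=\big(\Psi^-(t,1)-m^-\big)-\big(\Psi^+(t,1)-m^+\big).$$

The normalization at $t=0$ now yields (2.2). $\square$

The functions $\Psi$ are continuous, so $h\in C^1([0,T))$. Their regularity also justifies the chain rules and integrations by parts below.

The function $\theta=e^{-\Phi/2}$ satisfies

$$\theta_t=\theta_{rr},\qquad\theta_r(t,0)=0,\qquad\theta_r(t,\ell)=-\tfrac12\dot\ell\,\theta(t,\ell).\tag{2.4}$$

The boundary terms cancel when we differentiate its $L^2$ norm:

$$\frac d{dt}\int_0^\ell\theta^2\,dr=-2\int_0^\ell\theta_r^2\,dr.\tag{2.5}$$

Set

$$z=\Psi-\ln(\ell/\ell_0),\qquad\mu=\int_0^1z\,dx,\qquad N=\|w\|_{L^2(0,1)}.$$

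Then $\dot\mu=R$, and (2.2) becomes

$$g+\xi(h)-\xi(h_0)=\mathcal U+z^+(t,1)-z^-(t,1).\tag{2.6}$$

**Lemma 2.2.** *Let $G(t)=1+\int_0^tg^2$. For $t<T$,*

$$\int_0^tg^2\leq8a+\int_0^t\mathcal U^2,\qquad\int_0^1e^{-z}\,dx\leq e^a,\tag{2.7}$$

$$\|z(t)\|_{L^1}+\int_0^tN^2\leq CG(t),\qquad\int_0^t\|z\|_{L^\infty}^3\leq CG(t)^3.\tag{2.8}$$

*Proof.* We have $\int_0^1e^{-z}dx=\ell_0^{-1}\int_0^\ell\theta^2dr$, so (2.5) gives the second bound in (2.7). By Jensen's inequality, $\mu\geq-a$.

Consider the entropy $S=\sum_\pm\int_0^{\ell^\pm}\Phi^\pm dr$. Since $\ell\ln(\ell/\ell_0)\geq\ell-\ell_0$ and $\ell^++\ell^-=2$, we have $S\geq-2a$. Also $S(0)\leq2a$. By (2.1) and (2.2),

$$\dot S=\sum_\pm\Big(\dot\ell\,\big(1+\Phi(t,\ell)\big)-\frac12\int_0^\ell\Phi_r^2\,dr\Big)=g(\mathcal U-g)-\frac12\|v\|_{L^2}^2\leq\frac12(\mathcal U^2-g^2).$$

Integration gives the first bound in (2.7).

Next,

$$\dot\mu\leq\frac{|g|N}{\sqrt3}-\frac{N^2}2\leq\frac{g^2}3-\frac{N^2}4 .$$

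Together with $\mu\geq-a$ and $\mu(0)\leq a$, this bounds $|\mu(t)|$ and $\int_0^tN^2$ by $CG(t)$. Since $|z|\leq z+2e^{-z}$, the first bound in (2.8) follows. The second follows from $\|z_x\|_{L^2}\leq2N$ and the Gagliardo–Nirenberg inequality $\|z\|_{L^\infty}^3\leq C\|z\|_{L^1}(\|z\|_{L^1}^2+\|z_x\|_{L^2}^2)$. $\square$

**Proposition 2.3.** *Let $U\in L^p(0,T)$ with $p>2$, and put $M=1+\|U\|_{L^p}^2$. Then $|z^\pm|\leq CM$ on $[0,T)\times[0,1]$. Consequently,*

$$\big|\dot h(t)+\xi(h(t))-\xi(h_0)-U(t)\big|\leq CM\qquad(0\leq t<T).\tag{2.9}$$

*Proof.* **Step 1: integrability of $g$.** Put $q=\min\{p,3\}$, $\zeta=\xi(h)-\xi(h_0)$ and $F=g+\zeta$. By (2.6) and Lemma 2.2, $\|F\|_{L^q}\leq CM$.

The integral $\int_0^tg|\zeta|^{q-2}\zeta$ is nonnegative, as the substitution $y=h(t')$ shows. Multiplying $F=g+\zeta$ by $|\zeta|^{q-2}\zeta$ and integrating therefore gives $\|\zeta\|_{L^q}\leq\|F\|_{L^q}$. Thus

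$$\|g\|_{L^q}\leq CM,\qquad\|g\|_{L^2}^2\leq CM,$$

where the second bound comes from (2.7).

**Step 2: a representation formula.** Let $\tau(t)=\int_0^t\ell^{-2}$, and let $\Gamma(\tau,x,x')\geq0$ be the Neumann heat kernel of $(0,1)$. Its cosine series gives

$$|\Gamma-1|\leq k(\tau):=2\sum_{n\geq1}e^{-\pi^2n^2\tau}\leq(\pi\tau)^{-1/2}.$$

Suppose that $f$ has the regularity of $\Psi$ and satisfies $f_t\leq\ell^{-2}f_{xx}+b(t)$, $f_x(t,0)=0$ and $\ell^{-2}f_x(t,1)=j(t)$. Duhamel's formula in the time $\tau$ gives

$$
\begin{aligned}
f(t,x)\leq{}&\int_0^1\Gamma\big(\tau(t)-\tau(t_0),x,x'\big)f(t_0,x')\,dx'\\
&+\int_{t_0}^t\Big(\Gamma\big(\tau(t)-\tau(t'),x,1\big)j(t')+b(t')\Big)dt'.
\end{aligned}\tag{2.10}
$$

Let $q'<2$ be conjugate to $q$. Since $dt=\ell^2d\tau$ and $\ell^{2-q'}\leq2$, Hölder's inequality gives, for any function $\omega\geq0$,

$$\int_{t_0}^t\omega\big(\tau(t)-\tau(t')\big)\frac{|g(t')|}{\ell(t')}\,dt'\leq2\|g\|_{L^q}\|\omega\|_{L^{q'}(0,\tau(t)-\tau(t_0))}.\tag{2.11}$$

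No lower bound on $\ell$ is needed here.

**Step 3: upper bound.** By (2.3), formula (2.10) applies to $\Psi$ with $b=g^2/2$, $j=\dot\ell/\ell$ and $t_0=0$. Write $\Gamma=1+(\Gamma-1)$ in the boundary term. The constant contributes $\ln(\ell/\ell_0)$. Since $k\in L^{q'}(0,\infty)$, we obtain from (2.11)

$$z\leq a+\tfrac12\|g\|_{L^2}^2+C\|g\|_{L^q}\leq CM.$$

**Step 4: lower bound.** The function $\rho=e^{-\Psi}$ satisfies

$$\rho_t=\ell^{-2}\rho_{xx}-\big(\tfrac12w^2+\dot\ell xw\big)\rho\leq\ell^{-2}\rho_{xx}+\tfrac12g^2\max_x\rho,$$

with $\rho_x(t,0)=0$ and $j=-(\dot\ell/\ell)\rho(t,1)$.

Let $0<\varepsilon\leq1$. Given $t$, define $t_0$ by $\tau(t_0)=\max\{0,\tau(t)-\varepsilon\}$, so that $t-t_0\leq4\varepsilon$. By (2.11) and Hölder's inequality,

$$
\begin{aligned}
I&:=\int_{t_0}^t\Big(\big(1+k(\tau(t)-\tau(t'))\big)\frac{|g|}\ell+\frac{g^2}2\Big)dt'\\
&\leq C\big(M\varepsilon^{1/2-1/q}+M^2\varepsilon^{1-2/q}\big).
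\end{aligned}
$$

Choose $\varepsilon=cM^{-2q/(q-2)}$, with $c$ so small that $I\leq1/4$. Then $\ell(t)\leq2\ell(t')$ for $t'\in[t_0,t]$.

Put $Y=\max_xe^{-z}=(\ell/\ell_0)\max_x\rho$, and multiply (2.10) for $\rho$ by $\ell(t)/\ell_0$. We bound the initial term by (2.7) if $t_0>0$, and by $\rho(0,\cdot)\leq e^a$ if $t_0=0$. This gives

$$Y(t)\leq2\big(1+k(\varepsilon)\big)e^a+\tfrac12\sup_{[0,t]}Y.$$

As $Y$ is locally bounded on $[0,T)$, it follows that $Y\leq C\varepsilon^{-1/2}$. Hence $z\geq-C(1+\ln M)\geq-CM$. Finally, (2.9) follows from (2.6). $\square$

## 3 Proof of Theorem 1.2

Write $d=1-h=\ell^+$. In this section $C$ may depend on the solution, except in the product $CM$, where it is the constant of (2.9).

*Proof of (i).* By (2.7), $g\in L^2(0,T)$, so $h(T^-)$ exists. Suppose that $d(T^-)=0$. Then for all small $s$,

$$d(t)\leq\sqrt s\,\|g\|_{L^2(T-s,T)}\leq\sqrt s\qquad(T-s\leq t<T).\tag{3.1}$$

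We estimate the averages of the two boundary values in (2.6).

On the right side, $z^+(t,1)\leq\mu^++dN^+$. So (2.8), (3.1) and the Cauchy–Schwarz inequality give

$$\int_{T-s}^Tz^+(t,1)\,dt\leq Cs.\tag{3.2}$$

On the left side we use a backward Gaussian weight, as in parabolic monotonicity formulas (Struwe [11]). Write $\theta=\theta^-$ and $\ell=\ell^-$, and fix $t_0$ such that $\ell\geq1$ on $[t_0,T)$. Let

$$\chi(t,r)=(T+s-t)^{-1/2}\exp\Big(-\frac{(2-r)^2}{4(T+s-t)}\Big).$$

Then $\chi_t+\chi_{rr}=0$, $\chi_r\geq0$ for $r\leq2$, and $\chi_r(t,0)$ is bounded independently of $s$. By (2.4),

$$\frac d{dt}\int_0^\ell\theta^2\chi\,dr+2\int_0^\ell\theta_r^2\chi\,dr=-\big[\theta^2\chi_r\big]_{r=0}^{r=\ell}\leq C\theta(t,0)^2.$$

The last term is integrable on $(t_0,T)$, by (2.5) and the trace inequality. Therefore, uniformly in $s$,

$$\sup_{t_0\leq t<T}\int_0^\ell\theta^2\chi\,dr+\int_{t_0}^T\!\!\int_0^\ell\theta_r^2\chi\,dr\,dt\leq C.$$

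For $T-s<t<T$, (3.1) implies $\chi\geq e^{-1}(2s)^{-1/2}$ on $J=(\ell-\sqrt s,\ell)$. Thus

$$\theta(t,\ell)^2\leq\frac2{\sqrt s}\int_J\theta^2+2\sqrt s\int_J\theta_r^2\leq C+Cs\int_0^\ell\theta_r^2\chi .$$

Since $z^-(t,1)\geq-\theta(t,\ell)^2-C$, integration in time gives

$$\int_{T-s}^Tz^-(t,1)\,dt\geq-Cs.\tag{3.3}$$

Now integrate (2.6) over $(T-s,T)$, and use (3.2), (3.3) and the inequality $\xi(h)\geq-\ln d$, which holds for $h\geq0$. We find

$$\int_{T-s}^TU\geq d(T-s)-\int_{T-s}^T\ln d-Cs.\tag{3.4}$$

There are arbitrarily small $s$ for which the maximum $D$ of $d$ on $[T-s,T)$ is attained at $T-s$. For these $s$,

$$\Lambda(s)\geq\frac Ds-\ln\frac Ds-C\geq1-C.\tag{3.5}$$

This proves (i). $\square$

*Proof of (ii).* Since $\xi(h)\leq\ln2-\ln d$, estimate (2.9) gives

$$\dot d\leq-\ln d-U-L_0,\qquad L_0=\xi(h_0)-CM-\ln2.\tag{3.6}$$

For fixed $v_0$, $g_0$ and $u$, we have $L_0\to\infty$ as $h_0\to1$.

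Assume (c), and take $h_0$ so close to $1$ that $L_0>L$ and $d(0)<X(0)$. At a first time where $d=X$, we would have $\dot d<\dot X$, which is impossible. So $d<X$, and (b) holds. Clearly (b) implies (a).

Assume (a). Then $1+h$ has a positive lower bound on $[0,T)$, so (2.9) gives $\dot d>-\ln d-U-L$ for every sufficiently large $L$. Let $X$ solve the equation in (c) with $X(0)=d(0)/2$. Since $U$ is locally bounded, $X$ cannot reach zero before time $T$. By comparison, $X<d$. This proves (c). $\square$

*Proof of (iii).* Under (1.2), $\Lambda$ is bounded below on $(0,T]$. Take $h_0$ so close to $1$ that $d(0)<T$ and $L_0\geq2-\inf\Lambda$.

Suppose that $d(T^-)>0$. There is then a smallest $s\in(0,T)$ with $d(T-s)=s$, and $d(T-\sigma)>\sigma$ for $\sigma<s$. By (3.6),

$$s>d(T-s)-d(T^-)\geq\int_0^s\ln\sigma\,d\sigma+\int_{T-s}^TU+L_0s=s\big(\Lambda(s)+L_0-1\big)\geq s.$$

This contradiction proves (b).

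Conversely, assume (a), and take $X$ from the proof of (ii), with $L$ so large that $\dot X(0)<0$. Integrating its equation shows that (3.4) holds for all $s\in(0,T]$, with $X$ and $L$ in place of $d$ and $C$.

If $u\geq0$, then $\ddot X+\dot X/X=-u\leq0$, so $\dot X$ remains negative. Hence (3.5) holds for every $s$, which gives (1.2).

If $U\in BMO$, let $b$ bound its mean oscillation on every interval, and let $\bar U(s)$ be its mean on $(T-s,T)$. Given $s$, write $D=\max_{[T-s,T)}X=X(T-\sigma)$ with $0<\sigma\leq s$. Then

$$\bar U(s)\geq-\ln D-L,\qquad\bar U(s)\geq\bar U(\sigma)-\frac{bs}\sigma\geq\frac{D-bs}\sigma-\ln D-L.$$

Using the first bound if $D\leq bs$ and the second otherwise, we obtain

$$\Lambda(s)\geq\frac Ds-b-\ln\frac Ds-L\geq1-b-L .$$

So (1.2) holds in this case too. $\square$

*Proof of Corollary 1.3.* Here $U=-c\ln(1-t/T)$ belongs to every $L^p$ with $p<\infty$, and

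$$\Lambda(s)=(1-c)\ln s+c(1+\ln T).$$

If $0\leq c<1$, Theorem 1.2(i), applied at each wall, gives $|h(T^-)|<1$.

Let $c\geq1$ and $\bar d=(1-t/T)^c=e^{-U}$. Take $h_0>0$ with $L_0>c/T$. At a point where $d=\bar d$, (3.6) gives $\dot d\leq-L_0<\dot{\bar d}$. Hence $d\leq\bar d$.

In particular $h\geq0$, so (2.9) gives $\dot d\geq-\ln d-U-L_1$ for some $L_1$. Choose $0<A<\min\{d(0),e^{-L_1}\}$. At a point where $d=A\bar d$, we have $\dot d>0\geq A\dot{\bar d}$. Hence $d\geq A\bar d$. It follows that $\ln d+U$ is bounded, and then so is $\dot h$, by (2.9). $\square$

## 4 Proof of Theorem 1.4

*Proof of (1.3).* Put $B=\|u\|_{H^{-1/2}(\mathbb R)}$. On $[0,T]$ we have $U=u*\mathbf 1_{[0,T]}$, and this convolution maps $H^{-1/2}(\mathbb R)$ boundedly into $H^{1/2}(\mathbb R)\subset L^3(\mathbb R)$. So Proposition 2.3 applies with $p=3$ and $M\leq C(1+B^2)$.

By symmetry it suffices to bound $\delta=\min_{[0,T]}d$ from below, and we may assume $2\delta<\min\{1,d(0)\}$. Choose $t_1<t_2$ with $d(t_1)=2\delta$, $d(t_2)=\delta$ and $d\leq2\delta$ on $[t_1,t_2]$. Set

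$$s=t_2-t_1,\qquad Q=\max\Big\{\ln\frac1{2\delta},\,\ln\frac1{2s}\Big\}>0 .$$

Averaging (2.9) and using $\delta/s\geq\max\{0,\ln(\delta/s)\}$, we get

$$\frac1s\int_{t_1}^{t_2}U\geq\frac\delta s+\ln\frac1{2\delta}-C(1+B^2)\geq Q-C(1+B^2).$$

The left side equals $\int u\phi$, where $\phi$ is continuous, equals $1$ on $[0,t_1]$, vanishes outside $(-1,t_2)$, and is affine on the two remaining intervals. Its Fourier transform satisfies

$$|\hat\phi(\omega)|\leq C\min\big\{1,\ |\omega|^{-1},\ (1+s^{-1})\omega^{-2}\big\}.$$

Hence $\|\phi\|_{H^{1/2}}^2\leq C(1+\ln(1+s^{-1}))\leq C(1+Q)$. It follows that $Q\leq CB\sqrt{1+Q}+C(1+B^2)$. Thus $Q\leq C(1+B^2)$, which proves (1.3). $\square$

*Proof of the extension property.* Consider inputs in $L^2(0,\infty)$ lying in a fixed ball of $H^{-1/2}(\mathbb R)$, and put $\Theta=e^{-z/2}$. By (1.3) and Proposition 2.3, $\ell$ and $\Theta$ are bounded above and away from zero, uniformly on this ball. By Lemma 2.2, $g$ and $\Theta_x$ are uniformly bounded in $L^2$.

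Since $\Theta=\sqrt{\ell/\ell_0}\,\theta(t,\ell x)$, problem (2.4) becomes

$$\int_0^1\Theta_t\chi+\ell^{-2}\int_0^1\Theta_x\chi_x=\frac{\dot\ell}{2\ell}\int_0^1x\,(\Theta_x\chi-\Theta\chi_x)\qquad(\chi\in H^1(0,1)).\tag{4.1}$$

The bilinear form on the right is skew-symmetric.

Let $u$ and $\tilde u$ be two such inputs, and put $Z=\Theta-\tilde\Theta$ and $\eta=h-\tilde h$. Subtract the two equations (4.1) and take $\chi=Z$. With norms in $L^2(0,1)$,

$$
\begin{aligned}
\frac12\frac d{dt}\|Z\|^2+\frac14\|Z_x\|^2\leq{}&C|\eta|\,\|\tilde\Theta_x\|\,\|Z_x\|\\
&+C\big(|\dot\eta|+|\tilde g||\eta|\big)\big(\|\tilde\Theta_x\|\,\|Z\|+\|Z_x\|\big).
\end{aligned}
$$

Young's inequality gives

$$\frac d{dt}\|Z\|^2+\frac14\|Z_x\|^2\leq C\dot\eta^2+f(t)\big(\eta^2+\|Z\|^2\big),$$

where $f=C(1+\tilde g^2+\|\tilde\Theta_x\|^2)$ is uniformly bounded in $L^1(0,T)$. On the other hand, (2.6) gives

$$\dot\eta^2\leq C\Big(|U-\tilde U|^2+\eta^2+\int_0^t\eta^2+\sum_\pm Z^\pm(t,1)^2\Big).$$

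We absorb the traces using $Z(t,1)^2\leq\varepsilon\|Z_x\|^2+C_\varepsilon\|Z\|^2$, and apply Gronwall's lemma to $\sum_\pm\|Z^\pm\|^2+\eta^2+\int_0^t\eta^2$, which vanishes at $t=0$. This gives

$$\|\eta\|_{H^1(0,T)}+\sum_\pm\|Z^\pm\|_{L^2(0,T;H^1)}\leq C\|U-\tilde U\|_{L^2(0,T)}\leq C\|u-\tilde u\|_{H^{-1/2}}.$$

Along a Cauchy sequence in $H^{-1/2}$, the functions $h$ therefore converge in $H^1$, and the functions $\Theta$ converge in $L^2(0,T;H^1)$. By the uniform lower bounds, $w=-2\Theta_x/(\ell\Theta)$ converges in $L^2$. Since $\ell$ converges uniformly and dilations act continuously on $L^2$, so does $v$. This gives the continuous extension, and (1.3) passes to the limit. $\square$

*Proof of (ii).* For $n\geq2$, let $u_n(t)=1/(T-t)$ when $T/n<|T-t|<T$, and $u_n(t)=0$ otherwise. Then

$$|\hat u_n(\omega)|=2\Big|\int_{T/n}^T\frac{\sin\omega\sigma}\sigma\,d\sigma\Big|\leq C\min\Big\{1,\frac n{|\omega|}\Big\},$$

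and $\hat u_n$ converges pointwise. By dominated convergence, $u_n$ converges in $H^\nu$ for every $\nu<-1/2$. The same bound gives $\|u_n\|_{H^{-1/2}}^2\leq C\ln n$.

Up to time $T-T/n$, the solution agrees with that of Corollary 1.3 for the force $1/(T-t)$. For $h_0$ close to $1$, we therefore have

$$1-h_n(T-T/n)\leq\frac1n\leq\exp\big(-\|u_n\|_{H^{-1/2}}^2/C\big).$$

By (1.3), the norms $\|u_n\|_{H^{-1/2}}$ must tend to infinity. $\square$

## 5 Proof of Theorem 1.5

Following the idea of Starovoitov [10], we prescribe the trajectory and read off the force. The gap is repeatedly opened quickly and closed slowly. Each opening dissipates a fixed fraction of the quantity in (2.5), and this raises the potential in the gap.

Fix a smooth nondecreasing function $\beta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$.

**Lemma 5.1.** *There is $\gamma\in(0,1)$ with the following property. If $\delta>0$ and $\ell(t)=\delta(1+\beta(t/\delta^2))$, then every smooth solution of (2.4) on $[0,\delta^2]$ satisfies*

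$$\int_0^{2\delta}\theta(\delta^2,r)^2\,dr\leq\gamma\int_0^\delta\theta(0,r)^2\,dr.$$

*Proof.* Problem (2.4) is invariant under parabolic scaling, so we may take $\delta=1$. Let $\|\cdot\|$ denote the norm of $L^2(0,\ell(t))$. Normalize $\|\theta(0)\|=1$, and put

$$\varepsilon^2=1-\|\theta(1)\|^2=2\int_0^1\|\theta_r\|^2\,dt .$$

By (2.5), $0\leq1-\|\theta(t)\|\leq\varepsilon$.

Fix a nonnegative $\chi\in C_c^\infty(0,1)$ of integral one, and let $b(t)=\int\theta\chi\,dr$. Since $\dot b=-\int\theta_r\chi'\,dr$, we have $|b(t)-b(0)|\leq C\varepsilon$. Also $\|\theta(t)-b(t)\|\leq2\|\theta_r(t)\|$. Consequently,

$$\Big|1-|b(0)|\sqrt{\ell(t)}\Big|\leq C\varepsilon+2\|\theta_r(t)\|.$$

Hence the distance in $L^2(0,1)$ from the constant $1$ to the line spanned by $\sqrt{1+\beta}$ is at most $C\varepsilon$. This distance is positive, because $\beta$ is not constant. So $\varepsilon$ has a positive lower bound independent of the solution. $\square$

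*Proof of Theorem 1.5.* **Step 1: the trajectory and the force.** Put

$$\lambda=\gamma^{1/(1+\kappa)},\qquad\delta_n=\delta_0\lambda^n,\qquad t_n=T-\sum_{j\geq n}(\delta_j^2+\delta_j),$$

with $0<\delta_0<1/2$ so small that $t_0>0$. On $[0,t_0]$, let $d=1-h$ pass smoothly from $1-h_0$ to $\delta_0$ within $(0,2)$, and be constant near both endpoints. On $[t_n,t_{n+1}]$, set

$$
d(t)=\begin{cases}
\delta_n\Big(1+\beta\big(\frac{t-t_n}{\delta_n^2}\big)\Big),&t\leq t_n+\delta_n^2,\\[4pt]
\delta_n\Big(2-(2-\lambda)\,\beta\big(\frac{t-t_n-\delta_n^2}{\delta_n}\big)\Big),&t\geq t_n+\delta_n^2 .
\end{cases}
$$

Then $h$ is smooth on $[0,T)$ and $h(T^-)=1$. There are constants $V,\ell_*>0$ such that $g\leq V$ and $\ell^-\geq\ell_*$.

On each side, solve the linear problem (2.4) with $\theta(0,\cdot)=1$. In the variable $x=r/\ell$, this is a Robin problem with smooth coefficients, uniformly parabolic on compact subintervals of $[0,T)$. All compatibility conditions hold, because $h$ is initially constant. The solution is therefore smooth, and it is positive by the maximum principle.

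Put $\Phi=-2\ln\theta$. Define $v=\Phi_r^-(t,1+y)$ for $y<h(t)$ and $v=-\Phi_r^+(t,1-y)$ for $y>h(t)$, and set

$$u=\ddot h-[v_y](t,h)-\mathcal K(h_1-h).$$

Then $u\in C^\infty([0,T))$, and $(v,h)$ is a classical solution of (1.1) starting from rest. It is thus the finite energy solution. The functions $\Phi^\pm$ are those of Lemma 2.1, since they have the same $r$-derivatives, equation and initial values.

**Step 2: the impulse tends to $-\infty$.** The maximum principle for the Burgers equation, applied on each side, gives $v\leq V$.

On the left, take $L>V/\ell_*$. The function $\Phi^--L(t+r^2/2)$, extended evenly in $r$, is a subsolution of the heat equation. It is initially nonpositive, and its outward derivative at $|r|=\ell^-$ is $g-L\ell^-<0$. Hence

$$\Phi^-\leq L(T+2).\tag{5.1}$$

On the right, $\Phi_r^+\geq-V$, so $\Phi^+(t,r)\leq\Phi^+(t,d)+2V$. For $t\in[t_n,t_{n+1}]$ we have $d\geq\delta_{n+1}$, and $n$ openings have been completed. Lemma 5.1 and (2.5) give

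$$\delta_{n+1}\,e^{-\Phi^+(t,d)-2V}\leq\int_0^d(\theta^+)^2\,dr\leq2\gamma^n.$$

Since $\gamma=\lambda^{1+\kappa}$, this implies $\Phi^+(t,d)\geq-\kappa n\ln\lambda-C$. Combining this with (2.2), (5.1), $g\leq V$ and $T-t\geq\delta_{n+1}$, we obtain

$$U(t)\leq C+\kappa n\ln\lambda\leq C'+\kappa\ln(T-t).$$

After enlarging $C'$, the final bound also holds on $[0,t_0]$.

**Step 3: integrability of the impulse.** The velocity $g$ is bounded outside the openings. During the $n$-th opening, which lasts $\delta_n^2$, we have $|g|\leq C/\delta_n$. For large $y$, therefore,

$$\big|\{|g|>y\}\big|\leq\sum_{\delta_n<C/y}\delta_n^2\leq Cy^{-2}.$$

Thus $g\in L^{2,\infty}(0,T)$.

The same bounds give $G(t_{n+1})\leq C(n+1)$. Also $|\xi(h)|\leq C(n+1)$ on $[t_n,t_{n+1}]$. By (2.6), (2.8) and Hölder's inequality,

$$\int_{t_n}^{t_{n+1}}(U-g)^2\,dt\leq C\delta_n^{1/3}(n+1)^2.$$

The right side is summable, so $U-g\in L^2(0,T)$. Hence $U\in L^{2,\infty}(0,T)$, which completes the proof. $\square$
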